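\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Optimality of Finite-Memory Network Coding\\ on Schedules of Unbounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a network coding protocol with finite buffers, a fixed field and no feedback can stay optimal forever. Haeupler, Kim and M\'edard showed that random linear coding with buffers of $\mu$ packets attains the min-cut of any non-adaptive communication schedule. Their argument needs a field that grows with the length of the schedule, and over a fixed field their finite-memory protocols can lose all information.

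We show that one of these protocols, the accumulator, never wears out if packets are delivered instantaneously. With $n$ nodes, field size $q$, and each message generated once, it attains a min-cut of value $r$ with probability at least $(1-1/q)^{2rn\mu}$, \emph{however long} the schedule is. For $\mu=1$ this is exactly the worst case.

If each node may have $\Delta$ packets in flight, a variant with $\Delta$ additional packets of memory matches the min-cut for buffer size $\mu$ with probability at least $(1-1/q)^{2rn(\mu+\Delta)}$. The additional memory is necessary. For square $n$ and a suitable number of messages of any fixed length, every protocol without feedback, linear or not, that matches this min-cut with probability $1/2$ on all such schedules needs $(1-3/\sqrt n)(\mu+\Delta)$ packets of memory per node.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear network codes attain the multicast capacity \cite{li}, and so do random linear codes over a field that is large compared to the network \cite{ho}. In packet networks such codes are run by letting each node send random combinations of what it has stored \cite{chou}. Two rules for doing this with a buffer of only $\mu$ packets are the \emph{accumulator} \cite{lun} and the \emph{recombinator} \cite{onepacket}. Haeupler, Kim and M\'edard \cite{hkm} proved that both deliver, on any schedule chosen independently of the coefficients, as much as could have been routed in hindsight through buffers of the same size. Their proof unrolls the execution into a circuit and applies \cite{ho}. This circuit grows with time. Every event is another chance for an unlucky coefficient, and a finite buffer keeps no old copy from which to recover. Coefficients of $\Theta(\log n)$ bits, as in \cite[Lemma~IV.5]{hkm}, are therefore justified only for schedules of polynomial length, and we will see that some such restriction is needed.

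Does optimality have to wear out? We show that the answer is governed by the number $\Delta$ of packets that a node may have in flight. If delivery is instantaneous ($\Delta=0$), the unmodified accumulator stays optimal forever. A field of size polynomial in $n$, $\mu$ and the number of messages makes it optimal, with high probability, for all receivers at all times of an infinite schedule. For $\mu=1$ and messages that are generated once, we find its exact worst-case success probability. The recombinator has the same min-cut but no such guarantee.

For $\Delta\geq1$ the accumulator wears out too. We repair it with $\Delta$ additional packets of memory per node. We also prove that, in the worst case, no protocol without feedback can manage with less than $(1-o(1))(\mu+\Delta)$ packets as $n$ grows. This holds even for nonlinear protocols with clocks, shared randomness and unlimited headers. In the special case of synchronous rounds, the additional memory can be traded for longer coefficients.

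The earlier bounds on the failure probability that we know of \cite{ho,geil,guang} are expressed through the size of the circuit or through its determinant polynomial, and both grow with the schedule. The projection analysis of \cite{onepacket} gives order optimal stopping times under connectivity assumptions. It notes that information can be forgotten completely and assumes that this does not happen. Decay under repeated random recoding has been studied in distributed storage \cite{nguyen,abdrashitov}. The closest positive result is that of Wu \cite{wu}, who showed that a bounded field supports an unbounded number of storage repairs. His coefficients are selected with knowledge of the whole system, whereas ours are drawn blindly.

Our upper bound adapts a classical argument from algebraic groups, namely that a chain of irreducible varieties cannot be longer than the ambient dimension \cite[Section~2.2]{borel}. The resulting count is reminiscent of the quadratic bound on cut sparsifiers of acyclic graphs \cite{hlw}, which however applies equally to circuits in which random codes decay. Adding to a register instead of overwriting it is a standard device of reversible computation \cite{bennett}. The lower bound merges states pair by pair, as one does when constructing reset words for automata.

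Section~\ref{sec:review} recalls the protocols and shows how they decay. Section~\ref{sec:model} defines the model. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Network Coding Review}\label{sec:review}

\subsection{Random Codes in Circuits}

Take a directed acyclic graph with edge weights, $r$ sources and $r$ sinks. The weight of a set of edges is the product of their weights. Let $M_{ji}$ be the total weight of all paths from source $i$ to sink $j$. The Lindstr\"om--Gessel--Viennot lemma \cite{lindstrom,gv} states that
\begin{equation}\label{eq:lgv}
\det M=\sum_{\mathcal P}\pm\operatorname{weight}(\mathcal P),
\end{equation}
where $\mathcal P$ ranges over the systems of $r$ vertex-disjoint paths from the sources to the sinks. A random code evaluates this polynomial at a random point. For one receiver, the bound of \cite{ho} on the success probability is $(1-1/q)^\eta$, where $\eta$ counts links with random coefficients.

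\subsection{Finite-Memory Protocols}\label{sec:protocols}

There are $k$ messages, which are vectors over $\Fq$. A packet consists of a linear combination of the messages and its coefficient vector. We identify the packet with this row vector, so message $i$ is the unit vector $e_i$. Each node has a \emph{buffer} of $\mu$ registers $x_1,\dots,x_\mu$, initially zero. When asked to send, it transmits $\sum_j b_jx_j$. When it receives or generates a packet $y$, the \emph{$\mu$-accumulator} replaces each $x_j$ by $x_j+a_jy$. All $a_j$ and $b_j$ are fresh uniform elements of $\Fq$. The \emph{$\mu$-recombinator} instead refills the buffer with independent uniform elements of the span of $x_1,\dots,x_\mu,y$.

Both protocols can decay. Take $\mu=1$, two nodes and one message, and let the nodes talk only to each other. In hindsight, the message could simply have been kept.

Suppose that the nodes run the recombinator and send in turns, with instantaneous delivery. Each reception leaves the receiver with zero with probability at least $1/q$. Two such receptions in a row erase the message from the network.

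Suppose instead that they run the accumulator, and that in each round both send before either receives. If both registers are nonzero, both become zero with probability $((q-1)/q^2)^2$. If exactly one is nonzero, both become nonzero with probability at least $1/4$.

In either case the message is lost for good after $O(q^2)$ events in expectation.

\section{Network Model: Schedules and Windows}\label{sec:model}

We use the model of \cite{hkm}. A \emph{schedule} on $n$ nodes is a sequence of events at increasing times. In an event, one node generates a message, sends a packet, or receives a packet that another node sent earlier. A packet is received once by each member of an arbitrary, possibly empty, set of nodes. The schedule is independent of the messages and of the protocol's randomness. We write $k_0$ for the number of messages that are generated more than once.

\begin{definition}[Window]
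A schedule has \emph{window} $\Delta\ge1$ if every packet, whenever it is received, is among the last $\Delta$ packets sent by its sender. It has window $0$ if the receptions of every packet directly follow its sending.
\end{definition}

Asynchronous gossip with one transmission at a time has window $0$. Synchronous rounds with one packet per node have window $1$. A window places no limit on losses.

The \emph{information flow graph} $G_\mu$ has a supersource $s$ and one vertex per event. Each message is a hyperedge of capacity one from $s$ to the events that generate it. Each packet is a hyperedge of capacity one from its sending to its receptions. A \emph{memory edge} of capacity $\mu$ leads from each event to the next event of the same node, or to a dummy vertex if there is none. It carries the node's buffer.

\begin{definition}[Observation]
An \emph{observation} is a finite set $O$ of hyperedges and memory edges of $G_\mu$. Its min-cut $\cut_\mu(O)$ is the largest number of paths that start in $s$, end with an edge of $O$, and together respect the capacities. In an execution of a linear protocol, $\rank(O)$ is the dimension spanned by the packets carried by $O$.
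\end{definition}

The edges entering an event form an observation, and this is the case treated in \cite{hkm}. Another example is the \emph{log} of a node at time $t$, which consists of all packets and messages that it has received or generated by then. A receiver that records its log can decode as soon as the log has rank $k$. With buffers of size $\mu$ and no other memory, $\rank(O)\le\cut_\mu(O)$ by the max-flow min-cut theorem.

\section{Our Results}\label{sec:results}

Our goal is to reach rank $\cut_\mu(O)$ with a probability that does not depend on the number of events. Throughout, we set
\[
N=n(\mu+\Delta)+k_0 .
\]

\subsection{General Approach}

An instantaneous transmission between accumulators is an invertible operation on the registers of the whole network, for every value of the coefficients. So it destroys no information. This alone is not enough, because the information also has to be at the right nodes when later transmissions need it.

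We describe what the rest of the schedule can extract from the registers by an irreducible variety of subspaces. A dimension count shows that only $r(N-1)$ invertible steps can change the dimension of this variety, where $r$ is the min-cut. In every other invertible step, \emph{all} values of the coefficients are equally good. We first rewrite the protocols in a form that displays their invertibility, then carry out this argument, and finally show that the memory it uses is necessary.

\subsection{Protocols and their Register Programs}

Delays break invertibility because a packet in flight is a register that is erased on arrival. We avoid the erasure by letting the sender keep this register.

\begin{definition}[$(\mu,\Delta)$-accumulator]
For $\Delta=0$ this is the $\mu$-accumulator. For $\Delta\ge1$, each node has, besides its buffer, \emph{outboxes} $y_0,\dots,y_{\Delta-1}$, initially zero. For its $i$-th transmission it adds $\sum_jb_jx_j$ to $y_{i\bmod\Delta}$ and sends the new content of this outbox. Received and generated packets are added to the buffer as in the $\mu$-accumulator.
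\end{definition}

\begin{definition}[Register program]
A \emph{program} over a finite field $\F$ with $N$ registers, $r$ inputs and $r$ outputs acts on an $N\times r$ matrix $X$, initially zero, by a fixed sequence of steps of three kinds.
\begin{itemize}
\item The $i$-th \emph{input} replaces $X$ by $X+ae_i$.
\item The $j$-th \emph{output} makes $bX$ the $j$-th row of an $r\times r$ matrix $M$.
\item An \emph{update} replaces $X$ by $HX$, where $H$ is the identity plus at most $c$ terms of the form $ab$.
\end{itemize}
Here each $a$ is a column and each $b$ a row of length $N$. Each of these vectors is either a fixed unit vector or \emph{random}, and each term of an update contains a random vector. A random vector is zero outside a prescribed support. Its other entries are fresh, independent and uniform in prescribed $q$-element subsets of $\F$. We call $c\geq1$ the \emph{order}. The program is \emph{reversible} if every outcome of every $H$ is invertible. It is \emph{feasible} if $\det M$ is a nonzero polynomial in the random entries.
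\end{definition}

The graph of a program has a vertex $(j,t)$ for register $j$ after step $t$, and edges $(j,t-1)\to(j,t)$ of weight one. It has one further vertex $w$ for each input, each output and each term of an update. If $w$ belongs to step $t$, its vector $b$ gives edges $(j,t-1)\to w$ of weight $b_j$, and its vector $a$ gives edges $w\to(j,t)$ of weight $a_j$, for $j$ in the respective supports. Then $M$ is the matrix of path weights from the inputs to the outputs.

\begin{lemma}\label{lem:feasible}
A program is feasible if its graph has $r$ vertex-disjoint paths from the inputs to the outputs.
\end{lemma}
\begin{IEEEproof}
The weight of a path system is a monomial. It reveals which update terms are visited, since each contains a random vector. It also reveals the edges used at these vertices and at the inputs and outputs, since a fixed unit vector offers only one edge. This determines the system: a path leaves $(j,t)$ by a revealed edge if there is one, and goes to $(j,t+1)$ otherwise. So no terms cancel in \eqref{eq:lgv}.
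\end{IEEEproof}

\begin{lemma}\label{lem:simulate}
Run the $(\mu,\Delta)$-accumulator on a schedule with window $\Delta$, and let $\cut_\mu(O)=r$. There is a feasible reversible program of order one, with $N$ registers and $r'\le r$ inputs and outputs, whose random entries are coefficients drawn by the protocol, such that always
\[
r-\rank(O)\le r'-\rank M .
\]
\end{lemma}
\begin{IEEEproof}
Fix $r$ paths that witness the min-cut. They start with distinct messages. Set aside those that consist of a message hyperedge alone, let $r'$ paths remain, and restrict all packets to the $r'$ coordinates of their messages. The paths set aside contribute $r-r'$ distinct unit vectors to $O$, and these vanish on the retained coordinates. So it suffices to find $r'$ restricted packets in $O$ whose rank equals $\rank M$.

We first assign registers to the paths, going through the events in order. A path that enters a node by a generation or reception continues on the next memory edge, as do all other paths still present at this node. This edge has capacity $\mu$, so a buffer register is free. The path occupies it until it leaves the node or ends. From each path we select one packet of $O$: the packet on its last edge if this is a hyperedge, and otherwise the content of its register on that memory edge.

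The registers of the program are the buffers, the outboxes, and one private register for each message that is generated more than once. Generating a retained message that is generated only once is an input, with $a$ random on the node's buffer. Any other retained message is put into its private register by an input at the very start. Each of its generations is then an update, in which $b$ is the unit vector of that register and $a$ is random on the node's buffer. A path that ends with a memory edge gives an output, with $b$ the unit vector of its register, directly after the step in which this edge begins.

Let $\Delta\ge1$. Sending is an update with $b$ random on the sender's buffer and $a$ the unit vector of an outbox. By the window condition, this outbox still holds the packet at each reception. So a reception is an update with $b$ the unit vector of the outbox and $a$ random on the receiver's buffer. A selected transmitted packet is output from the outbox directly after it is sent.

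Let $\Delta=0$. A transmission together with its receptions is one update, with $b$ random on the sender's buffer and $a$ random on the receivers' buffers. If the packet is selected, we replace this update by the output $bX$. This omits its receptions, which changes the later selected packets only by multiples of the selected packet $bX$. Making these replacements one at a time therefore preserves the rank of the selected packets.

In every update, $a$ and $b$ have disjoint supports. Hence $\det(I+ab)=1+ba=1$, and the program is reversible. Finally, let each path follow its assigned buffer registers. Let it wait in the private register of its message, if there is one, until the generation that it uses. If $\Delta\ge1$, let it wait in the sender's outbox while it is in flight; it leaves before this outbox is written again. As hyperedges have capacity one, the resulting paths in the graph of the program are vertex-disjoint, and Lemma~\ref{lem:feasible} applies.
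\end{IEEEproof}

\subsection{Optimality Proofs}

Fix a feasible reversible program with $N$ registers, $r$ inputs and outputs, and steps $1,\dots,T$. We treat its random entries as variables over the algebraic closure $K$ of $\F$. We use three standard facts about varieties over $K$ \cite[Chapter~I]{shafarevich}.
\begin{enumerate}
\item The closure of the image of an irreducible variety under a morphism is irreducible. It does not change if the morphism is restricted to a nonempty open subset.
\item A proper closed subset of an irreducible variety has smaller dimension.
\item If a morphism $Z\to W$ of irreducible varieties has dense image and fibers of dimension at most $f$, then $\dim W\le\dim Z\le\dim W+f$.
\end{enumerate}

Let $0\le t\le T$, and suppose that $\alpha_t$ inputs and $\beta_t$ outputs come after step $t$. Splitting rows and columns at time $t$ gives
\[
M=\begin{pmatrix}A_t&0\\ Y_tX_t&C_t\end{pmatrix}.
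\]
Here $A_t$ holds the outputs so far and $X_t$ the registers, both restricted to the inputs so far. They depend only on steps $1,\dots,t$. The $\beta_t\times N$ matrix $Y_t$ and the $\beta_t\times\alpha_t$ matrix $C_t$ express the later outputs through the current registers and the later inputs. They depend only on the later steps.

Let $\Omega_t$ be the set of values in $K$ of the later variables for which $\rank C_t=\alpha_t$ and $\rank\,(Y_t\mid C_t)=\beta_t$. It is open. It is nonempty because both conditions hold whenever $\det M\ne0$. On $\Omega_t$, the space of row vectors
\[
U_t=\{\lambda Y_t:\ \lambda C_t=0\}\subseteq K^N
\]
has constant dimension $\rho_t=\beta_t-\alpha_t$. It consists of the combinations of current registers that can be read off the later outputs. The row space of $M$ projects onto the last $\alpha_t$ coordinates with kernel $\row A_t+U_tX_t$. So on $\Omega_t$, for any values of the earlier variables,
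\begin{equation}\label{eq:rank}
\rank M=\alpha_t+\dim(\row A_t+U_tX_t).
\end{equation}

The map $U_t$ is a morphism from $\Omega_t$ to the Grassmannian of $\rho_t$-dimensional subspaces of $K^N$. Let $W_t$ be the closure of its image, which is irreducible, and let $d_t=\dim W_t$. Call step $t$ \emph{critical} if it is an update and $d_t\ne d_{t-1}$. This is a property of the program and does not depend on its random choices.

\begin{lemma}\label{lem:critical}
At most $r(N-1)$ updates are critical. If step $t$ is any other update, then $W_tH=W_{t-1}$ for every outcome $H$ of its matrix.
\end{lemma}
\begin{IEEEproof}
Let step $t$ be an update and fix an outcome $H$. Then $Y_{t-1}=Y_tH$ and $C_{t-1}=C_t$. As $H$ is invertible, this outcome together with any point of $\Omega_t$ is a point of $\Omega_{t-1}$, at which $U_{t-1}=U_tH$. Hence $W_tH\subseteq W_{t-1}$. The set $W_tH$ is closed and has dimension $d_t$. So $d_t\le d_{t-1}$, and by Fact~2 equality forces $W_tH=W_{t-1}$.

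Now let step $t$ be an input or output. Let $Z$ be the closure of the set of pairs $(U_{t-1},U_t)$, taken over the nonempty open set on which both are defined. By Fact~1, $Z$ is irreducible and projects densely to both $W_{t-1}$ and $W_t$. By Fact~3, $d_t\le\dim Z\le d_{t-1}+f$, where $f$ bounds the dimension of the fibers over $W_{t-1}$.

For an input we have $Y_{t-1}=Y_t$ and $C_{t-1}=(Y_ta\mid C_t)$. So $U_{t-1}\subset U_t$, and $\rho$ rises from some $j$ to $j+1$. Containment is a closed condition, so it holds on all of $Z$. The spaces of dimension $j+1$ that contain a given space of dimension $j$ form a projective space of dimension $N-1-j$. Thus $d_t\le d_{t-1}+N-1-j$.

For an output we have $U_{t-1}=U_t+Kb$, and $\rho$ falls from some $j+1$ to $j$. The hyperplanes of a given space of dimension $j+1$ form a projective space of dimension $j$. Thus $d_t\le d_{t-1}+j$.

Since $\rho_0=\rho_T=0$, the rises from $j$ to $j+1$ can be paired with the falls from $j+1$ to $j$. There are $r$ pairs, so inputs and outputs increase $d$ by at most $r(N-1)$ in total. We have $d_0=d_T=0$, and each critical update decreases $d$ by at least one.
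\end{IEEEproof}

\begin{lemma}\label{lem:binomial}
In a feasible reversible program of order $c$, the deficit $r-\rank M$ is stochastically dominated by the binomial distribution $\Bin(2crN,1/q)$.
\end{lemma}
\begin{IEEEproof}
Reveal the random vectors one at a time, in the order of the steps. Let $\Phi$ be the rank of $M$ over the field of rational functions in the entries not yet revealed. It starts at $r$, never increases, and ends at the actual rank of $M$. After step $t$ it equals the largest rank attained on $\Omega_t$. An upper bound on $\dim(\row A_t+UX_t)$ is a closed condition on $U$, so by \eqref{eq:rank} this value is
\[
\Phi_t=\alpha_t+\max_{U\in W_t}\dim(\row A_t+UX_t).
\]

Let step $t$ be an update that is not critical, with outcome $H$. Then $\alpha_t=\alpha_{t-1}$, $A_t=A_{t-1}$, $X_t=HX_{t-1}$ and $W_tH=W_{t-1}$. Therefore $\Phi_t=\Phi_{t-1}$, whatever $H$ is.

The remaining steps contain a fixed set of at most $2cr(N-1)+2r\le2crN$ random vectors. Let $w$ be one of them, and condition on everything revealed before it. As a function of $w$, the matrix $M$ is a matrix free of $w$ plus the product of a column and a row, one of which is linear in $w$ while the other is free of $w$. Substituting a value for $w$ thus changes $M$ by a matrix of rank at most one, so $\Phi$ drops by at most one. Moreover, every minor of $M$ is affine in $w$. A nonzero affine function vanishes with probability at most $1/q$ when its arguments are independent and uniform in sets of size $q$. Applying this to a nonzero minor of size $\Phi$ shows that $\Phi$ drops with conditional probability at most $1/q$.

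So the deficit is a sum of at most $2crN$ indicators, each of which is one with probability at most $1/q$ given the past.
\end{IEEEproof}

Lemmas~\ref{lem:simulate} and~\ref{lem:binomial} together give our main theorem.

\begin{theorem}\label{thm:main}
Run the $(\mu,\Delta)$-accumulator over $\Fq$ on a non-adaptive schedule of any length with window $\Delta\ge0$. If $\cut_\mu(O)=r$, then $r-\rank(O)$ is stochastically dominated by $\Bin(2rN,1/q)$, where $N=n(\mu+\Delta)+k_0$. In particular,
\begin{align*}
\Pr[\rank(O)\ge r]&\ge(1-1/q)^{2rN},\\
\mathbf E[\rank(O)]&\ge(1-2N/q)\,r .
\end{align*}
\end{theorem}

For $\mu=1$ and $\Delta=k_0=0$, the first bound is attained for all $n$, $r$ and $q$. Repeat the following $r$ times. Node $1$ generates a new message, node $j$ sends to node $j+1$ for $j=1,\dots,n-1$, and node $n$ sends a packet that we put into $O$. The min-cut is $r$. The observed packets form a triangular matrix, and each diagonal entry is a product of $2n$ fresh coefficients. So the rank is $r$ with probability exactly $(1-1/q)^{2rn}$. No schedule with window $0$, however long, is worse than this short pipeline.

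The guarantee also holds for all times at once.

\begin{corollary}\label{cor:forever}
Let $q\ge nk(k+1)N/\eps$, and run the $(\mu,\Delta)$-accumulator on an infinite non-adaptive schedule with window $\Delta$. With probability at least $1-\eps$, the log of every node has rank at least its min-cut in $G_\mu$ at every time.
\end{corollary}
\begin{IEEEproof}
The rank and the min-cut of a log never decrease, and the min-cut grows in steps of one. So it suffices to consider, for each node and each $r\le k$, the first time at which the min-cut is $r$. The failure probabilities add up to at most $n\sum_{r\le k}2rN/q\le\eps$.
\end{IEEEproof}

One important class of schedules needs no outboxes. Call a schedule \emph{synchronous} if it consists of rounds, in each of which some nodes first send one packet each and these packets are then received or lost. Messages are generated, and buffers are observed, only between rounds. The second example in Section~\ref{sec:protocols} is synchronous, so uniform coefficients do not work.

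\begin{theorem}\label{thm:sync}
Let $\theta$ have degree $n+1$ over $\Fq$. Run the $\mu$-accumulator over $\Fq(\theta)$, drawing each $b_j$ uniformly from $\Fq$ and each $a_j$ uniformly from $\theta\Fq$. On a non-adaptive synchronous schedule of any length, if $\cut_\mu(O)=r$, then $r-\rank(O)$ is stochastically dominated by $\Bin(2nr(n\mu+k_0),1/q)$.
\end{theorem}
\begin{IEEEproof}
Follow the case $\Delta=0$ of Lemma~\ref{lem:simulate}, but make each round a single update with one term per sender. Selected packets are output before this update and their terms are omitted, which preserves the rank as before. All sends of a round precede its receptions, so a path uses at most one packet per round, and the register assignment again gives vertex-disjoint paths. We obtain a feasible program of order $n$ with $n\mu+k_0$ registers.

The matrix of a round has the form $I+\theta PQ$, where $P$ and $Q$ have entries in $\Fq$ and $P$ has at most $n$ columns. Its determinant equals $\det(I+\theta QP)$. This is a polynomial in $\theta$ over $\Fq$ of degree at most $n$ with constant term one, so it is nonzero. The program is therefore reversible, and Lemma~\ref{lem:binomial} applies.
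\end{IEEEproof}

\subsection{A Matching Lower Bound on Memory}

For general schedules with window $\Delta\geq 1$, no choice of coefficients can replace the outboxes. We prove this for arbitrary protocols. The messages are now independent uniform strings of $\ell$ bits.

\begin{definition}[$B$-bit protocol]
The \emph{view} of an event is the part of the schedule from which it can be reached in $G_\mu$, including the times of these events. In a \emph{$B$-bit protocol} each node keeps a state of $B$ bits between events. Its new state, and the packet if it sends one, are arbitrary functions of its old state, the packet or message it obtains, the view of the event, and a shared random string. Packets may have any length.
\end{definition}

Headers, counters and clocks are thus free of charge. The absence of feedback means that a sender learns the fate of a packet only through other packets of the schedule. The $(\mu,\Delta)$-accumulator is a $B$-bit protocol with $B=(\mu+\Delta)\ell$.

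The idea is to store messages in flight around rings and to keep moving them from ring to ring. A ring does not know which of its packets are picked up, and once in a while these packets all fail to tell two message values apart.

Fix $\mu,\Delta\ge1$ and $h\ge2$, and put
\begin{gather*}
n=h^2,\qquad \kappa=h(\mu+\Delta)-1,\qquad k=(h-1)\kappa,\\
\Lambda=\kappa^2,\qquad S=2^{(n+h)B},\qquad L=\kappa S^2 .
\end{gather*}
Split the nodes into $h$ rings $R_0,\dots,R_{h-1}$. A ring has nodes $u_1,\dots,u_h$, and $u_1$ is its \emph{gateway}. All rings run in every round. In round $t$, for $i=1,\dots,h$ in turn, $u_i$ sends a packet $P(i,t)$ and then receives
\[
P(i+1,t-\Delta)\ \text{ if } i<h,\qquad P(1,t-\Delta+1)\ \text{ if } i=h.
\]
A reception is skipped if its packet was never sent or has been lost. To \emph{flush} a ring is to lose all its packets in flight. These events take place at fixed times, and the end of each round is reserved for additional events at the gateways. The schedule has three parts.

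\emph{Loading.} This part lasts $\kappa\Lambda$ rounds. At the end of rounds $\Lambda,2\Lambda,\dots,\kappa\Lambda$, the gateways of $R_1,\dots,R_{h-1}$ each generate a new message. Then $R_0$ is flushed.

\emph{Epochs.} An epoch is specified by a set $J\subseteq\{1,\dots,L\}$ of size $\kappa$. It has phases $j=1,\dots,h-1$ of $L\Lambda$ rounds each. For $i\in J$, the packet sent by the gateway of $R_j$ in round $i\Lambda$ of phase $j$ is also received by the gateway of $R_{j-1}$, at the end of that round. After phase $j$, the ring $R_j$ is flushed. After the epoch we renumber the rings so that the ring flushed last becomes $R_0$.

\emph{Reading.} After any number of epochs we run $\kappa$ more rounds. The packets sent in them by the gateways of $R_1,\dots,R_{h-1}$ form $O$. One may think of $O$ as the log of an outside listener.

\begin{lemma}\label{lem:cut}
Every such schedule has window $\Delta$ and $\cut_\mu(O)=k$.
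\end{lemma}
\begin{IEEEproof}
Between sending a packet and its reception, the sender sends $\Delta-1$ further packets if the reception is inside the ring, and none otherwise. This gives the window.

We route one token per message, treating a skipped reception as an idle vertex on a memory edge. A \emph{track} is the route of a token that is passed on exactly $\mu$ rounds after each reception. It leads from $P(1,t)$ around the ring to $P(1,t+\kappa)$. So a ring has $\kappa$ tracks, where track $j$ contains the packets $P(1,t)$ with $t\equiv j\pmod\kappa$. Together the tracks use each packet once. They put load $\mu$ on the memory edges between a ring reception and the next send, and load $\mu-1$ on the edge from a send to the following reception. We keep at most one token on each track.

In a round $t\equiv j$, a token on track $j$ can use this spare unit of capacity to move from the gateway's send to its reception. Track $j+1$ passes through that vertex. So within any $\kappa$ consecutive rounds a token can advance to the next track, provided that track is free. In a round $t\equiv0$, a token on track $0$ can leave the ring with $P(1,t)$. A token that reaches the gateway at the end of such a round can join track $1$ if it is free.

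If a ring is not empty, at most $\kappa-1$ advances bring a token to track $0$. If it is not full, at most $\kappa-1$ advances free track $1$. Either task fits strictly between two consecutive multiples of $\Lambda$. Hence loading fills $R_1,\dots,R_{h-1}$, and phase $j$ moves all $\kappa$ tokens of $R_j$ into the empty ring $R_{j-1}$, whatever $J$ is. Only empty rings are flushed. During reading, each token passes through a packet of $O$.
\end{IEEEproof}

Fix a $B$-bit protocol and its random string. The \emph{configuration} at the boundary of an epoch consists of the states of all nodes and the contents of the packets in flight. Given the schedule so far, it is a function of the messages.

\begin{lemma}\label{lem:merge}
Fix the schedule up to the start of an epoch. If more than $S$ configurations occur at this time, then for some choice of $J$ two of them lead to the same configuration at the end of the epoch.
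\end{lemma}
\begin{IEEEproof}
For a starting configuration, let $\sigma_0$ list the states in $R_0$ at the start. For $j\ge1$, let $\sigma_j$ list the states in $R_j$ at the end of phase $j$. Let $\pi_{j,i}$ be the state of the gateway of $R_j$ just before it sends in round $i\Lambda$ of phase $j$. During phases $1,\dots,j$ the ring $R_j$ receives nothing from outside. So neither its views in these phases nor the values just defined depend on $J$.

For each $i\le L$, the tuple
\[
(\sigma_0,\dots,\sigma_{h-1},\ \pi_{1,i},\dots,\pi_{h-1,i})
\]
has at most $(n+h)B$ bits. Among any $S+1$ configurations, two therefore have the same tuple for $i$. There are at most $S^2$ pairs and $L=\kappa S^2$ indices. So some pair agrees for $\kappa$ indices, which we take as $J$.

Compare the two executions. The transferred packets are the same, because the sending gateways have the same states and views. The ring $R_0$ starts the epoch with the same states and nothing in flight. The same is true of $R_j$ after phase $j$. From these moments on, each ring receives only transferred packets from outside. So the two executions end in the same configuration.
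\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $\mu,\Delta\ge1$, $h\ge2$, $n=h^2$ and $k=(h-1)(h(\mu+\Delta)-1)$. For every $B$-bit protocol and $0<\eps<1$ there are a non-adaptive schedule with window $\Delta$, in which each message is generated once, and a set $O$ of packets with $\cut_\mu(O)=k$, such that the following holds. Given the packets in $O$, the schedule and the random string, no decoder recovers all messages with probability more than
\[
2^{(n+h)B-k\ell}+\eps .
\]
For fixed $n,\mu,\Delta$ the schedule has $2^{O(B+\ell)}/\eps$ events. Consequently, if a protocol allows decoding with probability at least $1/2$ from every set of packets of min-cut $k$ in every schedule with window $\Delta$, then
\[
B\ge(1-3/\sqrt n)\,(\mu+\Delta)\,\ell .
\]
\end{theorem}
\begin{IEEEproof}
Use $E=\lceil2^{k\ell}L^\kappa/\eps\rceil$ epochs, with independent uniform sets $J$. This gives the stated length, and Lemma~\ref{lem:cut} gives the window and the min-cut.

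Fix the random string. The number of configurations that occur is at most $2^{k\ell}$ after loading, and it never increases. By Lemma~\ref{lem:merge}, as long as it exceeds $S$, each epoch decreases it with probability at least $L^{-\kappa}$. The expected number of epochs that start with more than $S$ configurations is thus at most $2^{k\ell}L^\kappa$. By Markov's inequality, with probability at least $1-\eps$ at most $S$ configurations remain at the end. The final configuration determines the packets in $O$, so in that case a decoder is correct for at most $S$ of the $2^{k\ell}$ message values. Its success probability, averaged over the schedule and the random string, is therefore at most $S2^{-k\ell}+\eps$. Applying this to the optimal decoder shows that some fixed schedule obeys the same bound.

If the success probability is always at least $1/2$, letting $\eps\to0$ gives $h(h+1)B\ge k\ell-1\ge(k-1)\ell$. With $m=\mu+\Delta$ we have $k-1=h((h-1)m-1)\ge h(h-2)m$. Hence $B\ge\frac{h-2}{h+1}\,m\ell\ge(1-3/h)\,m\ell$.
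\end{IEEEproof}

Conversely, once $2^\ell\ge4kN$, Theorem~\ref{thm:main} with $q=2^\ell$ achieves success probability $1/2$ on all these schedules with $B=(\mu+\Delta)\ell$.

\section{Conclusion}\label{sec:conclusion}

Protocols with the same min-cut can behave very differently over a fixed field. When every step is invertible, the failure probability is controlled by the number of registers and the min-cut, and the length of the schedule plays no role. The accumulator has this property when delivery is instantaneous. With delays, hindsight routing can also store information in packets in flight. A protocol without feedback cannot rely on this storage forever. In the worst case it must provide nearly the same amount in its own memory, and $\mu+\Delta$ packets per node are enough.

Our success probability is exact for $\mu=1$ and $\Delta=k_0=0$. We do not know whether the factor $\mu$ in its exponent is needed for larger buffers. We also do not know whether the factor $n+1$ in the coefficient length of Theorem~\ref{thm:sync} can be avoided.

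\end{document}
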